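# A Short Proof of the Fair Regret Bound for Collaborative Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sim, Zhang, Low, and Jaillet (2021) proposed a collaborative *Bayesian optimization* (BO) algorithm and bounded its fair cumulative regret by $2(T\alpha_T\gamma_T)^{1/2}$ with high probability. The constants in this bound come from a line of analysis that reveals a batch one query at a time and compares the resulting posterior variances. This paper proves the same bound, for the same algorithm and with the same constants, without conditioning inside a batch. The hypothesis on conditional mutual information is used just once, for repeated queries of a single input under the prior. The proof is self-contained and, for two or more parties, needs no normalization of the kernel.

## 1. Introduction

In collaborative BO, a mediator assigns one input query to each of $n$ parties per iteration, and every party cares about the function values that it receives. The algorithm of Sim et al. (2021) chooses these queries by maximizing a social welfare function of the predicted cumulative utilities plus a bonus for information gain. Their main theorem bounds the welfare lost by not knowing the maximizer.

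*What makes this harder than the sequential case?* The prediction error in a batch depends on the sum of $n$ variances, while the bonus discounts queries that duplicate one another. The standard remedy (Desautels et al., 2014; Daxberger & Low, 2017) introduces a posterior for every prefix of the batch. It splits the information gain along these posteriors and controls every ratio of variances using a bound $C$ on conditional mutual information.

*Are these intermediate posteriors needed?* They are not. A batch that repeats the most uncertain input already forces $C$ to be so large that an elementary determinant inequality covers all other batches. This paper makes three contributions:

- Bounding the total variance of any batch by its information gain, using a single instance of the hypothesis on $C$ (Sec. 3);
- Deducing the theorem of Sim et al. (2021) with its exact constants, using only the Lipschitz continuity of the welfare function (Sec. 4);
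- Showing that the conventions made explicit in our statement cannot be omitted (Sec. 5).

The whole proof is in Appendices A.1 and A.2 and invokes no lemma from the BO literature. Its ingredients have precedents, which are credited in Sec. 6.

## 2. Problem Formulation and Background

The setting is that of Sim et al. (2021). The objective function $f$ is drawn from a *Gaussian process* (GP) on a finite domain $\mathcal X$, with an arbitrary mean and covariance $k_{\mathbf x\mathbf x'}$. Let $\mathbf x^*$ be a maximizer of $f$ and let $v\triangleq\max_{\mathbf x}k_{\mathbf x\mathbf x}$.

In iteration $t$, the mediator uses the past data $D_{1:t-1}$ to select a batch $\mathbf X_t=(\mathbf x_t^i)_{i\in[n]}\in\mathcal X^n$, in which inputs may repeat. Party $i$ observes $y_t^i=f(\mathbf x_t^i)+\epsilon_t^i$. The noise terms are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ and are independent of $f$. Functions on $\mathcal X$ are applied to batches coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

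### 2.1. Batch BO and Information Gain

Given $D_{1:t-1}$, the function $f$ is again a GP, whose covariance depends on the past inputs but not on the past outputs. Write $\mu_t(\mathbf x)$ and $v_t(\mathbf x)\le v$ for the posterior mean and variance of $f(\mathbf x)$.

For a candidate batch $\mathbf X=(\mathbf x^i)_{i\in[n]}$, let $\Sigma_t(\mathbf X)$ be the posterior covariance matrix of $f(\mathbf X)$. The *total variance* and *information gain* of the batch are

$$
\tau_t(\mathbf X)\triangleq\operatorname{tr}\Sigma_t(\mathbf X)=\sum_{i=1}^n v_t(\mathbf x^i)\le nv,
\qquad
\mathbb I_t(\mathbf X)\triangleq\tfrac12\log\det\!\big(I+\sigma^{-2}\Sigma_t(\mathbf X)\big).
$$

The latter is the mutual information $\mathbb I[\mathbf f_{\mathcal X};\mathbf y_t\mid D_{1:t-1}]$ when $\mathbf X$ is queried. Let $\gamma_T\triangleq\max_{\mathbf X_{1:T}}\mathbb I[\mathbf f_{\mathcal X};\mathbf y_{1:T}]$, where the maximum is over fixed sequences of $T$ batches.

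### 2.2. Social Welfare and Fair Regret

Fix weights $w_1\ge\dots\ge w_n\ge0$. The *generalized Gini social-evaluation function* (Weymark, 1981) is $W(\boldsymbol a)\triangleq\mathbf w^\top\phi(\boldsymbol a)$, where $\phi$ sorts a vector in ascending order. Let $\boldsymbol\lambda_t\triangleq(\sum_{t'<t}y_{t'}^i)_{i\in[n]}$ collect the utilities observed so far.

For a parameter $\alpha_t$, define the true welfare, predicted welfare, and exploration bonus of a batch by

$$
F_t(\mathbf X)\triangleq W(\boldsymbol\lambda_t+f(\mathbf X)),\qquad
M_t(\mathbf X)\triangleq W(\boldsymbol\lambda_t+\mu_t(\mathbf X)),\qquad
B_t(\mathbf X)\triangleq\sqrt{\alpha_t\,\mathbb I_t(\mathbf X)}.
$$

The collaborative BO algorithm selects

$$
\mathbf X_t\in\arg\max_{\mathbf X\in\mathcal X^n}\;M_t(\mathbf X)+B_t(\mathbf X),\tag{1}
$$

with ties broken by any rule based on the past data. With $\mathbf X^*\triangleq(\mathbf x^*,\dots,\mathbf x^*)$, its instantaneous and cumulative *fair regrets* are

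$$
s'_t\triangleq F_t(\mathbf X^*)-F_t(\mathbf X_t),\qquad S'_T\triangleq\sum_{t=1}^T s'_t .
$$

## 3. Total Variance vs. Information Gain

As in Sim et al. (2021), let $C_1\triangleq4/\log(1+\sigma^{-2})$ and let $C$ be a constant such that

$$
C\ge\mathbb I\big[f(\mathbf x);(y_t^{i'})_{i'\in[i]}\mid D_{1:t-1}\big]
\quad\text{for all } i\in[n-1],\ \mathbf x\in\mathcal X,\ t\in[T].\tag{2}
$$

Two conventions accompany (2), and Sec. 5 shows that the regret bound is false without either of them.

- **(a)** As in the acquisition function, the outputs $y_t^{i'}$ are those of an arbitrary candidate batch in $\mathcal X^n$.
- **(b)** If $n=1$, then (2) is vacuous, and we assume $C\ge0$ and the customary normalization $v\le1$.

**Lemma 1.** *For every iteration $t$ and every batch $\mathbf X\in\mathcal X^n$,*

$$
\tau_t(\mathbf X)\le\tfrac12C_1e^{2C}\,\mathbb I_t(\mathbf X).
$$

The proof is in Appendix A.1. The idea is that $\tau_t\le(2\sigma^2+nv)\,\mathbb I_t$ holds without any hypothesis. For $n\ge2$, applying (2) to $n-1$ observations of one input shows that $\frac12C_1e^{2C}$ is at least $2\sigma^2+nv$.

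*Remark 1.* For $n\ge2$, the only consequence of (2) that we use is the scalar inequality $e^{2C}\ge1+(n-1)v/\sigma^2$. It can be checked before any data are collected.

## 4. Regret Bound for Collaborative BO

**Theorem 1** (Sim et al., 2021, Theorem 1). *Fix $\delta\in(0,1)$, take $C$ and $C_1$ as in Sec. 3, and run algorithm (1) with*

$$
\alpha_t\triangleq C_1\Big(\sum_{i=1}^n w_i^2\Big)e^{2C}\log\frac{|\mathcal X|t^2\pi^2}{6\delta}.
$$

*Then, with probability at least $1-\delta$,*

$$
S'_T\le2\,(T\alpha_T\gamma_T)^{1/2}.
$$

The proof is in Appendix A.2. Since $W$ is $\|\mathbf w\|$-Lipschitz, the error in the predicted welfare is controlled by the total variance of the batch. Lemma 1 then makes $B_t$ a confidence width for all batches at once, and the optimism argument of Srinivas et al. (2010) applies. The offsets $\boldsymbol\lambda_t$ cancel, so the ranking of the parties never has to be tracked.

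*Remark 2.* Let $W$ be any $L$-Lipschitz function, and let $n$ and $v$ be arbitrary. Using (3) below in place of Lemma 1, the same proof gives $S'_T\le2(T\alpha_T\gamma_T)^{1/2}$ with probability at least $1-\delta$ when (1) is run with

$$
\alpha_t=2L^2(2\sigma^2+nv)\log\frac{|\mathcal X|t^2\pi^2}{6\delta}.
$$

This choice does not involve $C$ and can be much smaller. For $n=10$, $v=1$, and $\sigma=0.1$, we have $2\sigma^2+nv=10.02$, whereas $\frac12C_1e^{2C}>390$.

## 5. Examples and Discussion

**Observations about the hypotheses.** One may ask whether conventions (a) and (b) weaken the theorem. The next result shows that the statement fails when either is dropped.

**Proposition 1.** *The conclusion of Theorem 1 can fail in each of the following cases:*

1. *$v=1$, and (2) is required only for the batches actually selected;*
2. *$n=1$, and either $C\ge0$ or $v\le1$ is omitted.*

The examples are in Appendix A.3, and the proof of Theorem 1 does not depend on them. In the first, the selected batch contains no duplicated information, while $\mathbf X^*$ can contain a great deal.

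**Observations about simplicity.** Sim et al. (2021) take their constants from Daxberger & Low (2017). The standard derivation of these constants has three steps; see, e.g., Lemma B.6 of Dai et al. (2023).

1. Introduce the variance $\tilde v_i$ of the $i$-th query given the outputs of the preceding queries, and expand the information gain as $\frac12\sum_i\log(1+\sigma^{-2}\tilde v_i)$.
2. Bound each $v_t(\mathbf x^i)$ by $e^{2C}\tilde v_i$, using the variance-ratio identity of Desautels et al. (2014).
3. Linearize each logarithm, using $v\le1$.

Table 1 lists what our proof removes. The comparison is with this standard derivation: we did not have access to the supplementary appendix of Sim et al. (2021) and make no line-by-line comparison with it.

*Table 1.* Requirements of the two arguments.

| | Standard derivation | This paper |
|---|---|---|
| Posteriors per batch | $n$ | One |
| Variance-ratio identity | Needed | Not needed |
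| Chain rule | Within batches and across iterations | Across iterations only |
| Instances of (2) used | Every prefix in every iteration | One |
| Normalization $v\le1$ | Needed | Only if $n=1$ |

## 6. Related Work

The confidence event, the optimism step, and the final use of the Cauchy–Schwarz inequality follow Srinivas et al. (2010). The constant $C$ was introduced by Desautels et al. (2014), and the information gain bonus in (1) by Daxberger & Low (2017). Writing a generalized Gini function as an extremum of linear functions is classical, and Busa-Fekete et al. (2017) used it for bandits.

Comparing the trace of a batch covariance matrix directly with a log-determinant is also known. The inequality $\det(I+A)\ge1+\operatorname{tr}A$ is used for combinatorial linear bandits (Oetomo et al., 2019). The closest GP results are those of Lyu et al. (2019) and Sandberg et al. (2025), who analyze other algorithms with constants depending on the largest eigenvalue of a batch covariance matrix. More recently, Takeno & Iwazaki (2026) improved the dependence on batch size for batched Thompson sampling in the frequentist setting. Their results do not concern algorithm (1) or fair regret.

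Our addition is the observation that one instance of (2) makes a trace argument strong enough to give exactly the constants of Theorem 1. We are not aware of an earlier proof along these lines.

## 7. Conclusion

The fair regret bound of Sim et al. (2021) follows from the sequential optimism argument and two further facts: the welfare function is Lipschitz, and the information gain of a batch controls its total variance. The second fact needs no conditioning inside the batch, and the hypothesis on $C$ serves only to compare two constants.

## A. Proofs

### A.1. Proof of Lemma 1

Write $\tau=\tau_t(\mathbf X)$. The eigenvalues $\ell_j$ of $\Sigma_t(\mathbf X)$ are nonnegative and sum to $\tau$, so $\prod_j(1+\ell_j/\sigma^2)\ge1+\tau/\sigma^2$. Also, $\log(1+u)\ge2u/(2+u)$ for $u\ge0$, as is seen by comparing derivatives. Hence

$$
\mathbb I_t(\mathbf X)\ \ge\ \tfrac12\log\Big(1+\frac{\tau}{\sigma^2}\Big)\ \ge\ \frac{\tau}{2\sigma^2+\tau}\ \ge\ \frac{\tau}{2\sigma^2+nv}.\tag{3}
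$$

Suppose that $n\ge2$. Apply (2) with $t=1$, $i=n-1$, an input $\mathbf x$ of prior variance $v$, and the batch $(\mathbf x,\dots,\mathbf x)$. The $n-1$ outputs are equivalent to one observation of $f(\mathbf x)$ with noise variance $\sigma^2/(n-1)$, so $C\ge\frac12\log(1+(n-1)v/\sigma^2)$. Since $n\le2(n-1)$ and $\log(1+\sigma^{-2})\le\sigma^{-2}$,

$$
2\sigma^2+nv\ \le\ 2\big(\sigma^2+(n-1)v\big)\ \le\ 2\sigma^2e^{2C}\ \le\ \tfrac12C_1e^{2C}.
$$

Together with (3), this proves the claim.

If $n=1$, then $\tau\le1$, and concavity of the logarithm gives $\mathbb I_t(\mathbf X)\ge\frac{\tau}{2}\log(1+\sigma^{-2})=2\tau/C_1$. This suffices because $C\ge0$. ∎

### A.2. Proof of Theorem 1

Let $\beta_t\triangleq2\log(|\mathcal X|t^2\pi^2/(6\delta))$, so that $\alpha_t=\frac12C_1e^{2C}\|\mathbf w\|^2\beta_t$.

**Confidence.** A standard normal variable $Z$ with density $\varphi$ satisfies $\Pr(|Z|>c)=2\int_0^\infty\varphi(c+z)\,dz\le e^{-c^2/2}$ for $c\ge0$. Apply this to the posterior of $f(\mathbf x)$ given $D_{1:t-1}$ and take a union bound. Outside an event of probability at most $\sum_{t\ge1}|\mathcal X|e^{-\beta_t/2}=\delta$,

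$$
(f(\mathbf x)-\mu_t(\mathbf x))^2\le\beta_t\,v_t(\mathbf x)\quad\text{for all }\mathbf x\text{ and }t.\tag{4}
$$

Assume (4) from now on.

**Optimism.** By the rearrangement inequality, $W(\boldsymbol a)$ is the minimum of $\tilde{\mathbf w}^\top\boldsymbol a$ over all permutations $\tilde{\mathbf w}$ of $\mathbf w$. As a minimum of $\|\mathbf w\|$-Lipschitz functions, $W$ is $\|\mathbf w\|$-Lipschitz. So, by (4) and Lemma 1, every batch $\mathbf X$ satisfies

$$
|F_t(\mathbf X)-M_t(\mathbf X)|\le\|\mathbf w\|\,\|f(\mathbf X)-\mu_t(\mathbf X)\|\le\|\mathbf w\|\sqrt{\beta_t\,\tau_t(\mathbf X)}\le B_t(\mathbf X).
$$

Using this at $\mathbf X^*$ and at $\mathbf X_t$, with the selection rule (1) in between,

$$
F_t(\mathbf X^*)\le M_t(\mathbf X^*)+B_t(\mathbf X^*)\le M_t(\mathbf X_t)+B_t(\mathbf X_t)\le F_t(\mathbf X_t)+2B_t(\mathbf X_t).
$$

That is, $s'_t\le2\sqrt{\alpha_t\,\mathbb I_t(\mathbf X_t)}$.

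**Summation.** For every fixed sequence of batches, the chain rule for mutual information gives $\sum_{t=1}^T\mathbb I_t(\mathbf X_t)=\mathbb I[\mathbf f_{\mathcal X};\mathbf y_{1:T}]\le\gamma_T$. The sum is a function of the inputs alone, so the same bound holds for the sequence that the algorithm selects. By $\alpha_t\le\alpha_T$ and the Cauchy–Schwarz inequality,

$$
S'_T\le2\sqrt{\alpha_T}\sum_{t=1}^T\sqrt{\mathbb I_t(\mathbf X_t)}\le2\,(T\alpha_T\gamma_T)^{1/2}.\qquad∎
$$

### A.3. Proof of Proposition 1

In both examples, $\mathcal X=\{0,1\}$, $T=1$, $\delta=0.01$, and all weights equal $1$.

**Case 1.** Let $n=100$, $f(0)=0$, $f(1)\sim\mathcal N(-1,1)$, and $C=0$. A batch with $j$ queries at input $1$ has acquisition value

$$
-j+b\sqrt{\frac{\log(1+j\sigma^{-2})}{\log(1+\sigma^{-2})}},
\qquad b\triangleq\sqrt{200\log(100\pi^2/3)}\in(34,35).
$$

This is $0$ for $j=0$, and it tends to $b-j$ as $\sigma\to0$ for each $j\ge1$. So, for small $\sigma$, the maximizers are exactly the batches with $j=1$. Break the tie in favor of $(0,\dots,0,1)$. Its first $n-1$ outputs are pure noise, so (2) holds for the selected batch with $C=0$.

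As $\sigma\to0$, the claimed bound $2\sqrt{\alpha_1\gamma_1}$ tends to $2b<70$. However, $S'_1=99\max\{f(1),0\}$ is at least $99$ with probability $\Pr(Z\ge2)>0.02>\delta$.

**Case 2.** Let $n=1$ and $\sigma=1$, and let $f(0)$ and $f(1)$ be independent $\mathcal N(0,v)$ variables. Whichever input is selected, $S'_1\ge\sqrt{2v}$ with probability $\Pr(Z\ge1)>\delta$. The claimed bound is an absolute constant times $e^{C}\sqrt{\log(1+v)}$. This is less than $\sqrt{2v}$ if $C=0$ and $v$ is large, or if $v=1$ and $C$ is sufficiently negative. ∎
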